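# The Worst-Case Iteration Count of the Shifted Power Method for Tensor Eigenpairs

Claude

*Autonomous unpublished manuscript*

**Abstract.** With a sufficiently large shift, the shifted symmetric higher-order power method (SS-HOPM) converges to an eigenpair of a real symmetric tensor from every starting vector. Kolda and Mayo left open how its iteration count depends on the order $m$ and the dimension $n$. We determine the worst case for every fixed $m\ge3$. For tensors of spectral norm one and a constant shift $\alpha>m-1$, the largest number of iterations needed to reach residual $\varepsilon$ is $(\alpha/\varepsilon)\Lambda^{1+o(1)}$ as $\Lambda=\min\{1/\varepsilon,(m-1)^n\}\to\infty$. Thus the cost of finding one eigenpair to high accuracy can grow at the same exponential rate as the number of all complex eigenpairs. This lower bound uses specially chosen starting vectors. For fixed $m\ge4$, a second example, of dimension polylogarithmic in $1/\varepsilon$, forces $\alpha\varepsilon^{-2}/\operatorname{polylog}(1/\varepsilon)$ iterations from a uniformly random start with probability tending to one.

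## 1. Introduction

Eigenpairs of symmetric tensors, introduced by Lim [14] and Qi [17], arise in rank-1 approximation, signal processing, and tensor decomposition. We use the following definition, together with a measure of accuracy.

**Definition 1.1.** Let $\mathcal A$ be a real symmetric tensor of order $m$ and dimension $n$. The *residual* of a unit vector $x\in\mathbb R^n$ is
$$r(x)=\mathcal Ax^{m-1}-(\mathcal Ax^m)\,x .$$
If $r(x)=0$, then $(\mathcal Ax^m,x)$ is an *eigenpair* of $\mathcal A$.

Our starting point is the work of Kolda and Mayo [13]. Extending an analysis of Kofidis and Regalia [12], they study the shifted symmetric higher-order power method (SS-HOPM),
$$x_{k+1}=\frac{\mathcal Ax_k^{m-1}+\alpha x_k}{\|\mathcal Ax_k^{m-1}+\alpha x_k\|},\qquad \lambda_k=\mathcal Ax_k^m .$$
They prove that $r(x_k)\to0$ from every start if $\alpha$ exceeds a threshold $\beta(\mathcal A)$, which is $m-1$ for a tensor of spectral norm one. They also point out that the dependence of the iteration count on $m$ and $n$ is unknown [13, §4.4].

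Let $T(m,n,\alpha,\varepsilon)$ be the largest value of $\min\{k:\|r(x_k)\|\le\varepsilon\}$ over all symmetric tensors of spectral norm one and all unit starting vectors. Set
$$\Lambda=\min\{1/\varepsilon,\ (m-1)^n\}.$$
We prove in Theorems 3.2 and 4.6 that, for fixed $m\ge3$ and $\eta\in(0,1)$, all $\alpha>m-1$, and all sufficiently large $\Lambda$,
$$\frac{\alpha}{\varepsilon}\,\Lambda^{1-\eta}\ \le\ T(m,n,\alpha,\varepsilon)\ \le\ C_m\,\frac{\alpha}{\varepsilon}\,\Lambda\log^3\Lambda . \tag{1.1}$$
The bound $O(\alpha/\varepsilon^2)$ implicit in [13] therefore has the right exponent once $n\ge\log_{m-1}(1/\varepsilon)$. In smaller dimensions the coefficient of $\alpha/\varepsilon$ is $(m-1)^{n+o(n)}$. For comparison, a generic symmetric tensor has $((m-1)^n-1)/(m-2)$ classes of complex eigenpairs [3].

The orbits that give the lower bound in (1.1) travel along saddles, and we do not claim that a random start finds them. Theorem 5.1 shows, for $m\ge4$ and polylogarithmic dimension, that the exponent 2 is also sharp for random starts.

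Earlier work on the method addresses other aspects of convergence. Kileel and Pereira [11] prove that the iterates always converge, at a power rate. Pollock and Shroff [16] accelerate the method by extrapolation. Wu and Zhou [18] give polynomial lower bounds for unshifted power iteration on random overcomplete tensors.

The closest lower bounds come from nonlinear optimization. The exponent 2 is sharp for steepest descent on general smooth functions [2]. Polynomials with exponentially long valleys are known from Nesterov's Chebyshev–Rosenbrock function, analyzed by Jarre [10], and our example in §5 is a variant of it. Such Chebyshev chains are sums of squares, however. In degree $m$ they gain a factor of about $m/2$ per variable, and for cubics they give nothing. To reach $m-1$ we instead build a counter whose digits are stored in critical points of both signs of curvature.

Our upper bound follows Yomdin's approach of counting near-critical values [19]. D'Acunto and Kurdyka [6] give an explicit form of his theorem. They also bound the length of gradient trajectories of degree-$d$ polynomials in the unit ball by a dimensional constant times $(3d-4)^{n-1}+2(3d-3)^{n-2}$. We need an estimate for near-critical values with base $d-1$, and we obtain it from volumes of complex varieties.

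## 2. Preliminaries

Throughout, $m\ge3$ is fixed, $\Sigma$ is the unit sphere, and $r_k=r(x_k)$. Constants may depend on $m$. We treat positive shifts only, since negative shifts correspond to replacing $\mathcal A$ by $-\mathcal A$.

### 2.1. Tensors and SS-HOPM

We identify $\mathcal A$ with the form $f(x)=\mathcal Ax^m$, so that $\mathcal Ax^{m-1}=\nabla f(x)/m$. The gradient of $f$ along $\Sigma$ is $m\,r(x)$. The spectral norm is $\|\mathcal A\|=\max_\Sigma|f|$. By Banach's theorem [1], this is also the norm of $\mathcal A$ as a multilinear form. Hence $\|r(x)\|\le\|\mathcal A\|$, and the threshold of [13] is
$$\beta(\mathcal A)=(m-1)\max_{x\in\Sigma}\|\mathcal Ax^{m-2}\|_2=(m-1)\|\mathcal A\| .$$

The next lemma makes the ascent argument of [13] quantitative.

**Lemma 2.1.** *If $\alpha>\beta(\mathcal A)$, then*
$$\lambda_{k+1}-\lambda_k\ge\frac{\|r_k\|^2}{\alpha},\qquad \|x_{k+1}-x_k\|\le\frac{2\|r_k\|}{\alpha},\qquad \sum_{k<T}\frac{\|r_k\|}{\alpha}\le\sqrt{\frac{2\|\mathcal A\|\,T}{\alpha}}\quad\text{for all }T .$$

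*Proof.* We have $x_{k+1}=y/\|y\|$, where $y=(\lambda_k+\alpha)x_k+r_k$, $r_k\perp x_k$, and $\alpha/2\le\lambda_k+\alpha\le\|y\|\le3\alpha/2$. This gives the second inequality. The function $f(x)+\alpha\|x\|^m$ is convex [13, proof of Theorem 4.4], and its gradient at $x_k$ is $my$. Thus
$$\lambda_{k+1}-\lambda_k\ge m\,y^T(x_{k+1}-x_k)=\frac{m\|r_k\|^2}{\|y\|+\lambda_k+\alpha}\ge\frac{\|r_k\|^2}{\alpha}.$$
Summing gives $\sum_k\|r_k\|^2\le2\alpha\|\mathcal A\|$, and the third inequality follows by Cauchy–Schwarz. ∎

### 2.2. Volumes of complex varieties

We recall two classical facts; see [4]. The first is Lelong's inequality.

**Property 2.2.** *Let $Z$ be a smooth complex affine algebraic variety of pure dimension $\nu$, and let $B$ be an open ball of radius $\rho$. Put $c_\nu=\pi^\nu/\nu!$.*

(a) *If the center of $B$ lies on $Z$, then $\operatorname{vol}_{2\nu}(Z\cap B)\ge c_\nu\rho^{2\nu}$.*

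(b) *For any center, $\operatorname{vol}_{2\nu}(Z\cap B)\le(\deg Z)\,c_\nu\rho^{2\nu}$.*

## 3. Upper bound on the iteration count

We first show that a polynomial has few well-separated near-critical values.

**Lemma 3.1.** *Let $p$ be a polynomial of degree at most $m$ in $\nu$ variables, and let $\varepsilon>0$. Suppose that $w_1,\dots,w_J$ satisfy $\|w_j\|\le1$ and $\|\nabla p(w_j)\|\le\varepsilon$, and that the values $p(w_j)$ differ pairwise by at least $6\nu\varepsilon$. Then $J\le63\,\nu^2(m-1)^\nu$.*

*Proof.* Scale $p$ so that $\varepsilon=1$, and consider the graphs
$$Y=\{(w,\nabla p(w)):w\in\mathbb C^\nu\},\qquad Z=\{(w,\nabla p(w),p(w)):w\in\mathbb C^\nu\}.$$
Bézout's theorem gives $\deg Y\le(m-1)^\nu$. Put $\rho=3\nu$ and $R=\rho+\sqrt2$. The open balls of radius $\rho$ about the points of $Z$ over $w_1,\dots,w_J$ are disjoint. By Property 2.2(a), the part of $Z$ inside them has volume at least $Jc_\nu\rho^{2\nu}$. Dropping the last coordinate maps this part injectively into the part of $Y$ within distance $R$ of the origin.

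In the parameter $w$, the volume density of $Y$ is $\det G$, where $G=I+(\nabla^2p)^\dagger\nabla^2p\succeq I$. The density of $Z$ is
$$\det\big(G+\overline{\nabla p}\,\nabla p^T\big)\le(1+\|\nabla p\|^2)\det G .$$
Property 2.2(b) now yields
$$J\rho^{2\nu}\le(1+R^2)(m-1)^\nu R^{2\nu}.$$
Finally, $(R/\rho)^{2\nu}\le e^{2\sqrt2/3}<3$ and $1+R^2\le21\nu^2$. ∎

**Theorem 3.2.** *Let $\|\mathcal A\|=1$, $\alpha>m-1$, and $0<\varepsilon<1$. For every starting vector, the number of indices $k$ with $\|r_k\|>\varepsilon$ is at most*
$$\min\left\{\frac{2\alpha}{\varepsilon^2},\ C_m\frac{\alpha\,n^3(m-1)^n}{\varepsilon}\right\}.$$
*In particular, the upper bound in (1.1) holds.*

*Proof.* The first bound follows from $\sum_k\|r_k\|^2\le2\alpha$. For the second, consider
$$\mathcal L(x,\mu)=\mathcal Ax^m-\tfrac m2\,\mu\,(x^Tx-1),$$
a polynomial of degree at most $m$ in $n+1$ variables. At $(x_k,\lambda_k)$ it has value $\lambda_k$ and gradient $(mr_k,0)$.

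Fix $t\in(0,1]$ and apply Lemma 3.1 to $p(w)=\mathcal L(2w)$. Taking a maximal separated set of values shows that the $\lambda_k$ with $\|r_k\|\le2t$ lie in $O(n^2(m-1)^n)$ intervals of length $O(nt)$. By Lemma 2.1, each interval contains $\lambda_k$ for at most $O(n\alpha/t)$ indices with $\|r_k\|>t$. Hence $t<\|r_k\|\le2t$ for $O(\alpha n^3(m-1)^n/t)$ indices. Sum over $t=\varepsilon,2\varepsilon,4\varepsilon,\dots$ ∎

## 4. Lower bound on the iteration count

The example stores a counter in $g$ cells of $b$ variables each. A small number of further variables move the cells continuously from one count to the next. This produces a very long curve along which $f$ increases slowly, and we show that some orbit of SS-HOPM follows it.

Until Theorem 4.6, $b$ is a large fixed integer and $g\to\infty$. Constants may depend on $b$ unless stated otherwise. The letter $K$ denotes a positive quantity of size $e^{o(g)}$ that may change between occurrences. It is independent of the shift, the iteration index, and the point considered. A smooth map is *moderate* if its derivatives of each fixed positive order are bounded by such a $K$. All dimensions are $O(g)$.

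### 4.1. Orbits along a curve of near-critical points

The following lemma is proved by a finite-time version of the Lyapunov–Perron method. Subscripts $v$ and $s$ denote partial derivatives.

**Lemma 4.1.** *Suppose that for each large $g$ we have a tensor with $\|\mathcal A\|\le K$, numbers $L\ge1$ and $0<\delta\le2^{-g}$, and a moderate local diffeomorphism*
$$\Psi:\{v:\|v\|<1/K\}\times(-L-1,L+1)\to\Sigma$$
*with $\|(D\Psi)^{-1}\|\le K$. Assume that $E(v,s)=f(\Psi(v,s))$ satisfies, at $v=0$,*
$$\|E_v\|+\|E_{vs}\|\le K\delta^2,\qquad \|E_{vv}^{-1}\|\le K,\qquad \delta/K\le E_s\le K2^{-g}. \tag{4.1}$$
*Then, for large $g$, there is $\alpha_0$ with $\max\{1,m\|\mathcal A\|\}\le\alpha_0\le K$ such that for every $\alpha\ge\alpha_0$ some orbit satisfies $\|r_k\|>\delta/K$ for all $k\le\alpha L^2/K$.*

*Proof.* Let $\Gamma=(D\Psi^TD\Psi)^{-1}$, and let $\Gamma_0(s)$ be the block of $\Gamma(0,s)$ corresponding to $v$. The substitution $v\mapsto\Gamma_0(s)^{1/2}v$ preserves the hypotheses, so we may assume that $\Gamma_0=I$. Put $H(s)=E_{vv}(0,s)$ and $\rho=2^{-2g/3}$. We work in the tube $\|v\|\le2\rho$, $|s|\le L$.

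*The residual in the tube.* Taylor's theorem and (4.1) give, for some $K_1=e^{o(g)}$,
$$\|E_v\|\ge\|v\|/K_1-K_1\delta^2,\qquad E_s\ge\delta/K_1-K_1\|v\| .$$
Use the second inequality if $\|v\|\le\delta/(2K_1^2)$ and the first otherwise. It follows that $\|r\|>\delta/K$ throughout the tube. It remains to keep an orbit there.

*One step.* In the tube,
$$E_v=H(s)v+O(K2^{-g}),\qquad E_s=O(K2^{-g}).$$
Let $h=1/(m(E+\alpha))$, and choose $\alpha_0$ so that $h\le1$ and $h\|H\|\le1$. Lifted by the local inverse of $\Psi$, a step of SS-HOPM adds $h\Gamma\nabla E+O(Kh^2\|\nabla E\|^2)$ to $(v,s)$. The new point $(v^+,s^+)$ therefore satisfies
$$v^+=(I+hH(s))v+he,\qquad \|e\|\le K2^{-g},\qquad |s^+-s|\le Kh\|r\|\le Kh\rho , \tag{4.2}$$
where $h$, $e$, and $s^+$ are continuous in $(v,s)$.

The eigenvalues of $H(s)$ have modulus at least some $\gamma\ge1/K$. The orthogonal projectors $\Pi^\pm(s)$ onto its positive and negative eigenspaces are thus $K$-Lipschitz in $s$.

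*A fixed point.* Fix $T$. Given vectors $p_k,q_k$ of norm at most $\rho$ for $0\le k\le T$, define $s_0=0$ and
$$v_k=\Pi^+(s_k)p_k+\Pi^-(s_k)q_k .$$
Here $s_{k+1}$ is defined recursively as the point of $[-L,L]$ nearest to $s_k^+$. Define new vectors by $q_0'=0$, $p_T'=0$, and, for $k<T$,
$$q_{k+1}'=\Pi^-(s_{k+1})v_k^+,\qquad p_k'=(I+h_kH(s_k))^{-1}\Pi^+(s_k)(v_{k+1}-h_ke_k).$$
The inverse is taken on the range of $\Pi^+(s_k)$. Consecutive projectors differ by at most $Kh_k\rho$, so (4.2) gives
$$\|q_{k+1}'\|\le(1-h_k\gamma)\rho+Kh_k2^{-g}\le\rho,\qquad \|p_k'\|\le\frac{\rho+Kh_k2^{-g}}{1+h_k\gamma}\le\rho .$$
By Brouwer's theorem this continuous map has a fixed point. There, $d=v_{k+1}-v_k^+$ satisfies $\Pi^+(s_k)d=0$ and $\Pi^-(s_{k+1})d=0$. Hence $d=(\Pi^-(s_k)-\Pi^-(s_{k+1}))d$, which forces $d=0$.

The points $\Psi(v_k,s_k)$ thus form an orbit until some $s_k^+$ leaves $[-L,L]$. By (4.2) and Lemma 2.1, the total change in $s$ up to and including that step is at most $K\sqrt{T/\alpha}$. No such step occurs if $T\le\alpha L^2/K$ for a suitable $K$. ∎

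### 4.2. A counter stored in critical points

Let $p$ be the Chebyshev polynomial of degree $m$, with critical points $c_0<\dots<c_{m-2}$. Let $\ell$ be the polynomial of degree at most $m-2$ with $\ell(c_i)=i$. For $\xi\in\mathbb R^b$ put
$$P(\xi)=\sum_{i=1}^bp(\xi_i),\qquad V(\xi)=\sum_{i=1}^b(m-1)^{b-i}\ell(\xi_i).$$
As in Chmutov's construction of nodal hypersurfaces [5], many critical points of $P$ lie on one level. Indeed, its $(m-1)^b$ nondegenerate critical points fall into at most $(b+1)^{m-1}$ classes under permutation of the coordinates. List a largest class in lexicographic order as $\xi^0,\dots,\xi^N$, so that
$$N+1\ge(m-1)^b/(b+1)^{m-1}. \tag{4.3}$$
These points have the same value of $P$ and the same Hessian signature. The numbers $V(\xi^a)$ are strictly increasing integers in $[0,(m-1)^b)$.

Set
$$W=2(m-1)^b,\qquad \delta=(2W)^{-g},\qquad \theta_j=\delta W^j\le2^{-g}\quad(0\le j\le g).$$
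Cell $j$ is a vector $u_j\in\mathbb R^b$ with potential $P_j=P+\theta_jV$. By the implicit function theorem, $P_j$ has a critical point $\xi^a+O(\theta_j)$ with value
$$P(\xi^0)+\theta_jV(\xi^a)+O(\theta_j^2). \tag{4.4}$$
We say that the cell *holds the digit $a$* when $u_j$ is this point.

Three rules act on adjacent cells. In the table, $a$ and $a'$ range over $1,\dots,N-1$. Only the listed inputs will occur.

| Rule | Inputs that change | Inputs that stay fixed |
|---|---|---|
| increment | $(0,a)\mapsto(0,a+1)$ | none |
| carry | $(N,a)\mapsto(0,a+1)$ | $(a',a)$ |
| reset | $(0,0)\mapsto(0,1)$ | $(a',a)$, and $(0,a)$ with $a\ge2$ |

A *round* consists of $M=2g$ stages. First apply the increment to cells $(0,1)$. Then apply the carry to $(j,j+1)$ for $j=1,\dots,g-1$. Finally apply the reset to $(j,j+1)$ for $j=g-1,\dots,0$.

Cell 0 always holds 0. Suppose that the other cells hold digits in $\{1,\dots,N-1\}$, and that cell $c+1$ is the first of them not holding $N-1$. The increment and the carries set cells $1,\dots,c$ to 0 and add one to cell $c+1$. The resets then change these $c$ zeros to ones. Starting with ones in cells $1,\dots,g$, we can therefore run $(N-1)^g-1$ rounds.

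**Example 4.2.** For $N=g=3$, the stages of one round that change the digits are
$$0221\to0321\to0031\to0002\to0012\to0112 .$$

Each rule can be carried out by continuously deforming the potential of two cells.

**Lemma 4.3.** *Fix a rule and a pair of cells. Write $z=(u_j,u_{j+1})$ and $\bar P(z)=P_j(u_j)+P_{j+1}(u_{j+1})$. For each listed input $\iota$, let $z_\iota(t)$, $0\le t\le1$, be the linearly parametrized segment from the point holding $\iota$ to the point holding its output. For large $g$ there is a function $D(z,t)=\operatorname{num}(z,t)/\operatorname{den}(t)$ with the following properties.*

(a) *The polynomials $\operatorname{num}$ and $\operatorname{den}$ have degrees and coefficients $O(1)$, and $\operatorname{den}$ is bounded below by a positive constant on $[0,1]$. Also $\operatorname{num}(\cdot,0)=\operatorname{num}(\cdot,1)=0$.*

(b) *The point $z_\iota(t)$ is critical for $\bar P+D(\cdot,t)$, and the inverse Hessian there is $O(1)$.*

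(c) *The critical value is $\bar P(z_\iota(0))+t\Delta_\iota$, where $0\le\Delta_\iota=O(2^{-g})$. For the increment, $\Delta_\iota\ge\delta$.*

*Proof.* Set $\Delta_\iota=\bar P(z_\iota(1))-\bar P(z_\iota(0))$. This vanishes for a fixed input. For an input that changes, (4.4) gives $\Delta_\iota=O(2^{-g})$ and
$$\Delta_\iota\ge\theta_{j+1}-(m-1)^b\theta_j-O(\theta_{j+1}^2)\ge\theta_{j+1}/4\ge\delta .$$

Next we check that two of the points $z_\iota(t)$ never coincide, first with the unperturbed points $\xi^a$ in place of the digits. Convex combinations preserve strict lexicographic inequalities, so the second components of two moving inputs remain distinct. For the carry, the second component of a moving input lies strictly between consecutive $\xi^a$ when $0<t<1$. At $t=0$ and $t=1$, its first component is $\xi^N$ or $\xi^0$. It therefore meets no fixed input. For the reset, the moving input has first component $\xi^0$ and second component at most $\xi^1$, so the same holds. By compactness, the points stay a constant distance apart after perturbations of size $O(2^{-g})$.

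The nonsingular symmetric matrices of a given signature form a connected open set. Hence the unperturbed Hessians at the two ends of each segment can be joined within this set by a polynomial path. Add a correction linear in $t$ and of size $O(2^{-g})$. This gives a path $H_\iota(t)$ from $\nabla^2\bar P(z_\iota(0))$ to $\nabla^2\bar P(z_\iota(1))$ with bounded inverse.

Let $J_\iota(z,t)$ be
$$\bar P(z_\iota(0))+t\Delta_\iota+\tfrac12(z-z_\iota(t))^TH_\iota(t)(z-z_\iota(t))$$
minus the second-order Taylor polynomial of $\bar P$ at $z_\iota(t)$. It vanishes identically at $t=0$ and $t=1$. Define
$$\chi_\iota=\prod_{\iota'\ne\iota}\frac{\|z-z_{\iota'}(t)\|^4}{\|z_\iota(t)-z_{\iota'}(t)\|^4},\qquad D=\sum_\iota\big(1-(1-\chi_\iota)^3\big)J_\iota .$$
Through second order in $z$, the factor $1-(1-\chi_\iota)^3$ agrees with 1 at $z_\iota(t)$ and with 0 at every other $z_{\iota'}(t)$. This gives (b) and (c). Clearing denominators gives (a). ∎

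### 4.3. A clock

We now run the stages by means of one parameter $s$. Let $d=\lceil2\log_2(1/\delta)\rceil$. Fix a smooth probability density $\psi$ supported in $[0,\frac18]$. Let $\sigma$ be the distribution function of the convolution of $\psi$ with $d$ uniform densities on $[0,1/(8d)]$; this is a standard cutoff [9, §§1.3–1.4]. It rises from 0 to 1 on $[0,\frac14]$, and its derivatives of each fixed order are bounded independently of $g$.

Number the stages $i=0,\dots,M-1$, and let stage $i$ act on cells $j(i),j(i)+1$. Define smooth $M$-periodic *controls* by the following formulas on $[0,M]$:
$$a_i(s)=\sigma(s-i)-\sigma(s-i-\tfrac12),\qquad t(s)=\sum_ia_i(s-\tfrac14),\qquad c(s)=\frac sM-\sigma(s-\tfrac14).$$
Let $\operatorname{num}_i/\operatorname{den}_i$ be the function of Lemma 4.3 for stage $i$. With $u=(u_0,\dots,u_g)$ and $z=\sum_ia_i\,(u_{j(i)},u_{j(i)+1})$, put
$$F(u,s)=\sum_jP_j(u_j)+\frac{\sum_ia_i\operatorname{num}_i(z,t)}{1+\sum_ia_i(\operatorname{den}_i(t)-1)}+\delta c . \tag{4.5}$$
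The denominator is bounded below by a positive constant.

On $[i,i+1]$, every $a_{i'}$ with $i'\ne i$ vanishes. In the first quarter of this interval $t=0$, in the third $t=1$, and in the fourth $a_i=0$. In these three quarters the fraction in (4.5) is identically zero. In the second quarter $a_i=1$ and $t$ rises from 0 to 1, so the fraction is the deformation of Lemma 4.3.

For $0\le s\le M((N-1)^g-1)$, let $u(s)$ follow the counter. The active pair moves along $z_\iota(t(s))$ in the second quarter of each stage, and the cells are otherwise at rest. This curve is smooth, with bounded derivatives of each fixed order. By Lemma 4.3, $F_u=0$ along it. Differentiating the critical value gives, during stage $i$ and with $s$ reduced modulo $M$,
$$F_s=\Delta_\iota\,\sigma'(s-i-\tfrac14)+\delta/M-\delta\,\sigma'(s-\tfrac14).$$
The last term is present only in the increment stage, where $\Delta_\iota\ge\delta$. Consequently, along the whole curve,
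$$F_u=0,\qquad \|F_{uu}^{-1}\|=O(1),\qquad \delta/M\le F_s=O(2^{-g}). \tag{4.6}$$

### 4.4. Construction of the tensor

It remains to replace $F$ by a form of degree $m$ without adding many variables. We evaluate (4.5) by a circuit and enforce its gates with Lagrange multipliers. Circuits are encoded in polynomials for a related purpose, using penalties, in [7]. Our evaluation of the controls uses the splitting of powers due to Paterson and Stockmeyer [15].

**Lemma 4.4.** *For large $g$ there is a tensor satisfying the hypotheses of Lemma 4.1 with $L=(N-1)^g$ and $\delta=(2W)^{-g}$. Its dimension is at most $(b+C\sqrt b)g$, where $C$ depends only on $m$.*

*Proof.* *Truncating the controls.* The Fourier transform of $\sigma'$ satisfies
$$|\widehat{\sigma'}(\omega)|\le|\hat\psi(\omega)|\,(16d/|\omega|)^d\le\delta^2|\hat\psi(\omega)|\qquad\text{for }|\omega|\ge32d .$$
The derivative of each control is a constant plus at most $2M$ periodized translates of $\pm\sigma'$. Truncating its Fourier series at degree $6dM$ therefore changes the control, and its derivatives of each fixed order, by at most $K\delta^2$. Let $\tilde F$ be (4.5) with the truncated controls. Along $(u(s),s)$, the derivatives of $\tilde F-F$ of order at most two are bounded by $K\delta^2$.

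*The circuit.* Let $\zeta=e^{2\pi\mathrm is/M}$ and $B=\lfloor\sqrt{6dM}\rfloor+1$. Then $B\le C\sqrt b\,g$ with $C$ depending only on $m$. A *gate* computes a real polynomial of degree at most two in earlier variables. Starting from $u$, $\operatorname{Re}\zeta$, and $\operatorname{Im}\zeta$, we compute the following.

1. The real and imaginary parts of $\zeta^l$ and $\zeta^{Bl}$ for $l\le B$. By repeated halving of exponents, this takes at most $4B$ gates in $O(\log g)$ layers.
2. The $M+2$ truncated controls. Each takes one gate, since every required exponent is $l+Bl'$ with $0\le l,l'<B$.
3. The vector $z$ and the required monomials in $(z,t)$; their coefficients in (4.5), which are affine in the $a_i$; and the numerator and denominator of (4.5). This takes $O(1)$ gates.
4. The quotient, defined by the quadratic equation quotient $\times$ denominator $=$ numerator.

Collect the inputs and all these variables in a vector $y$. Write their defining equations as $Q_l(y)=0$ for $l\ge1$, with $Q_1=|\zeta|^2-1$. Each $Q_l$ has degree at most two and bounded coefficients. On the solution set, $\tilde F$ equals a polynomial $G(y)$ of degree $m$, namely $\sum_jP_j(u_j)$ plus two linear terms. Along the counter every coordinate of $y$ is $O(1)$.

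*The form.* Write $x=(\tau,\tau y,\mu,\omega)$, where $\tau,\omega$ are scalars and $\mu=(\mu_0,\mu_1,\dots)$. For $\kappa\in(0,1]$ chosen below, define
$$f(x)=\kappa\tau^mG(y)+\sum_{l\ge1}\mu_l\tau^{m-1}Q_l(y)+\mu_0\tau^{m-3}(g^2\tau^2-x^Tx).$$
Since $m\ge3$, this is a form of degree $m$ in $x$, and $\|\mathcal A\|\le K$. Its dimension is at most $b(g+1)+8B+2M+O(1)$, as required. On $\Sigma$,
$$f=\kappa\tau^mG(y)+\mu^Tq,\qquad q_0=\tau^{m-3}(g^2\tau^2-1),\qquad q_l=\tau^{m-1}Q_l(y).$$

*The coordinates.* Given $(u,s,q)$ with $\|u-u(s)\|+\|q\|<1/K$, recover $\tau$ near $1/g$ from $q_0$. Then set $\zeta=e^{2\pi\mathrm is/M}(1+q_1\tau^{1-m})^{1/2}$, and recover the rest of $y$ layer by layer. This composes $O(\log g)$ maps whose derivatives of each fixed order are bounded by a power of $g$. The derivatives of the composition are $g^{O(\log g)}$, so it is moderate.

Write $\hat G(u,s,q)=\tau^mG(y)$, so that $\hat G(u,s,0)=g^{-m}\tilde F(u,s)$. Set
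$$\mu(s)=-\kappa\,\hat G_q(u(s),s,0),$$
and choose $\kappa\ge1/K$ small enough that $\|\mu(s)\|\le\frac12$ for all $s$. For small $v=(v_1,v_2,v_3)$, let $\Psi(v,s)$ be the point of $\Sigma$ with
$$u=u(s)+v_1,\qquad q=v_2,\qquad \mu=\mu(s)+v_3,\qquad \omega>0 .$$
Since $\tau^2(1+\|y\|^2)=O(1/g)$, this point exists and $\omega$ is bounded away from zero. Thus $\Psi$ is moderate. Its local inverse is given by the formulas for $q$ and by $s=(M/2\pi)\arg\zeta$, so $\|(D\Psi)^{-1}\|\le K$. After a translation, the range of $s$ contains $(-L-1,L+1)$.

Finally,
$$E(v,s)=\kappa\,\hat G(u(s)+v_1,s,v_2)+(\mu(s)+v_3)^Tv_2 .$$
At $v=0$ we have $E=\kappa g^{-m}\tilde F(u(s),s)$ and
$$E_v=\begin{pmatrix}\kappa g^{-m}\tilde F_u\\0\\0\end{pmatrix},\qquad E_{vv}=\begin{pmatrix}\kappa g^{-m}\tilde F_{uu}&*&0\\ *&*&I\\0&I&0\end{pmatrix},$$
where the starred blocks are bounded by $K$. The Hessian is inverted by solving its third, first, and second block rows in that order. Hence (4.1) follows from (4.6) and the bound on $\tilde F-F$. ∎

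Scaling extends the example to all smaller tolerances.

**Corollary 4.5.** *Let $g$ be large, $n\ge(b+C\sqrt b)g+1$, and $\alpha>m-1$. For all $0<\varepsilon\le\delta/K$,*
$$T(m,n,\alpha,\varepsilon)\ge\frac{\alpha}{\varepsilon}\cdot\frac1K\left(\frac{(N-1)^2}{4(m-1)^b}\right)^g .$$

*Proof.* Apply Lemma 4.1 to the tensor of Lemma 4.4, and let $\varepsilon_g=\delta/K$ be its residual bound. For $\varepsilon\le\varepsilon_g/\alpha_0$ put $\vartheta=\varepsilon/\varepsilon_g$. The tensor $\vartheta\mathcal A$ with shift $\alpha$ has the same orbits as $\mathcal A$ with shift $\alpha/\vartheta\ge\alpha_0$. One of them has residual greater than $\varepsilon$ for all $k\le\alpha L^2/(\vartheta K)$, which is the stated bound.

We have $\|\vartheta\mathcal A\|\le1$. Pad with zeros to dimension $n$, and add to the form the $m$th power of one new coordinate. The norm becomes exactly one, and the orbit is unchanged. ∎

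**Theorem 4.6.** *For every $m\ge3$ and $\eta\in(0,1)$ there is $\Lambda_0$ such that, if $\alpha>m-1$ and $\Lambda=\min\{1/\varepsilon,(m-1)^n\}\ge\Lambda_0$, then*
$$T(m,n,\alpha,\varepsilon)\ge\frac\alpha\varepsilon\,\Lambda^{1-\eta}.$$

*Proof.* Put $\eta'=\eta/3$. By (4.3) we can fix $b$ so large that, for all large $g$, Corollary 4.5 gives
$$T(m,n,\alpha,\varepsilon)\ge\frac\alpha\varepsilon\,(m-1)^{(1-\eta')bg}$$
whenever $n\ge(1+\eta')bg$ and $1/\varepsilon\ge(m-1)^{(1+\eta')bg}$. Both conditions hold for
$$g=\left\lfloor\frac{\log_{m-1}\Lambda}{(1+\eta')b}\right\rfloor .$$
For large $\Lambda$ this choice gives $(m-1)^{(1-\eta')bg}\ge(m-1)^{-b}\Lambda^{1-2\eta'}\ge\Lambda^{1-\eta}$. ∎

## 5. Random starting points

In practice SS-HOPM is started at random. For $m\ge4$ we can steer most starting points into a long valley of Chebyshev–Rosenbrock type [8, 10]. The notation of this section is independent of §4.

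**Theorem 5.1.** *Fix $m\ge4$. There is a constant $C$ such that for every sufficiently small $\varepsilon$ there is a symmetric tensor of order $m$, norm one, and dimension at most $\log^C(1/\varepsilon)$ with the following property. If $x_0$ is uniform on $\Sigma$, then with probability $1-O(\log^{-4}(1/\varepsilon))$, for every $\alpha>m-1$,*
$$\|r_k\|>\varepsilon\qquad\text{for all }k\le\frac{\alpha}{\varepsilon^2\log^C(1/\varepsilon)} .$$

*Proof.* Let $q$ be the largest integer with $2^{-q}q^{-61}\ge\varepsilon$. Put $n=q^{15}$ and $\delta=q^{-60}$. Write $x=(t,w,y)\in\mathbb R\times\mathbb C^q\times\mathbb R^{n-2q-1}$, where $\mathbb C=\mathbb R^2$. With $z_j=1+qw_j/t$, define
$$S=\sum_{j<q}|z_{j+1}-z_j^2|^2+\sum_{j\le q}(|z_j|^2-1)^2,\qquad G(t,w)=t^m\Big(\frac{\operatorname{Im}z_1}{q}-S\Big).$$
Since $m\ge4$, $G$ is a real form of degree $m$. On the unit ball, $\|\nabla G\|=O(q^4)$ and $|G|=O(q^4\|w\|)$.

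Let $\varphi(t)=3t-4t^3$ for odd $m$, and $\varphi(t)=8t^2(1-t^2)-1$ for even $m$. In both cases $|\varphi|\le1$ on $[-1,1]$, and the gradient of $\varphi(t)$ along $\Sigma$ has norm $p\sqrt{1-\varphi^2}$, where $p=\deg\varphi$. Take $f=\varphi(t)+\delta G$ on $\Sigma$, homogenizing $\varphi$ with powers of $x^Tx$. Then $\|\mathcal A\|=1+o(1)$. We consider any $\alpha>\beta(\mathcal A)$ and normalize at the end.

Since $\mathbb E\|(t_0,w_0)\|^2=(2q+1)/n$ and $t_0$ has density $O(\sqrt n)$, with probability $1-O(q^{-4})$ we have
$$|t_0|\ge1/n,\qquad \|(t_0,w_0)\|\le q^{-5}.$$
Assume this from now on.

*The initial motion.* By monotonicity, $1+\lambda_k\ge q^{-30}$ for all $k$. For even $m$ this gives $1-t_k^2\ge cq^{-30}$, where $c>0$ denotes a constant.

For odd $m$ we have $\sin(3\arcsin t_k)=\varphi(t_k)\ge-o(1)$. So $\arcsin t_k$ is within $o(1)$ of $[0,\pi/3]$ or of $[-\pi/2,-\pi/3]$. It starts near the first interval and stays near it, because a step turns through an angle of at most $\|r_k\|/(\lambda_k+\alpha)\le\frac12$. The bound on $1-t_k^2$ therefore holds here too.

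A step multiplies $(w,y)$ by a scalar and adds a vector of norm $O(\delta q^4/\alpha)$. Hence $\|w\|/\|(w,y)\|$ grows by $O(\delta q^{19}/\alpha)$ per step. For $k\le\alpha q$ it follows that $\|w\|\le2q^{-5}$ and $|\delta G|=O(\delta/q)$.

Let $k_1$ be the first index with $\lambda_k\ge1-\delta/\sqrt q$. If $k<k_1$ and $k\le\alpha q$, then $1-\lambda_k^2\ge\delta/\sqrt q$, and so
$$m\|r_k\|\ge p\sqrt{1-\varphi(t_k)^2}-O(\delta q^4)\ge\sqrt{1-\lambda_k^2}.$$
These residuals exceed $2\varepsilon$. Lemma 2.1 also gives $\lambda_{k+1}-\lambda_k\ge(1-\lambda_k^2)/(m^2\alpha)$. Thus $1+\lambda_k$ grows geometrically while $\lambda_k\le0$, and $1-\lambda_k$ decays geometrically afterwards. We obtain $k_1=O(\alpha\log q)<\alpha q$, and at time $k_1$ every $z_j$ is $1+o(1)$.

*The valley.* For all $k\ge k_1$ we have $\varphi(t_k)\ge1-O(\delta q^4)$. So $t_k$ is near $1/2$ for odd $m$ and near $\pm1/\sqrt2$ for even $m$. In particular, $t_k^m\ge c$ and $\|r_k\|=O(q^2\sqrt\delta)$.

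Since $\varphi\le1$, we also have $G\ge-q^{-1/2}$, and hence $S\le|z_1|/q+O(q^{-1/2})$. Together with $|z_1|^2\le1+\sqrt S$, this gives $S=o(1)$. Uniformly in $j$ and $k\ge k_1$, therefore, $|z_j|=1+o(1)$, $z_{j+1}=z_j^2+o(1)$, and $z_j$ changes by $o(1)$ per step.

Choose real arguments $\theta_j$ of $z_j$ that are $o(1)$ at time $k_1$ and change by $o(1)$ per step. Then $|\theta_{j+1}-2\theta_j|\le\frac12$ at all later times, so
$$|\theta_q-2^{q-1}\theta_1|\le2^{q-2}.$$
Reaching $|\theta_1|>1$ thus requires $|\theta_q|\ge2^{q-2}$. A step changes $\theta_q$ by $O(q\|x_{k+1}-x_k\|)$. By Lemma 2.1, this takes at least $c\alpha4^q/q^2$ iterations.

*The residual in the valley.* Suppose that $|\theta_1|\le1$. Move $z_j$ to $e^{\mathrm i2^{j-1}s}z_j$, keep $t$ fixed, and rescale $y$ to remain on $\Sigma$. Since $\|w\|=o(1)$, the norm of $y$ is bounded below, and this motion has speed $O(2^q/q)$. It preserves $S$ and $\varphi(t)$. At $s=0$ it changes $f$ at the rate $\delta t^m\operatorname{Re}z_1/q\ge c\delta/q$. Hence $\|r_k\|\ge c\delta2^{-q}>2\varepsilon$.

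Finally, $4^q\ge c\,\varepsilon^{-2}q^{-122}$ and $q=\Theta(\log(1/\varepsilon))$. Dividing the tensor and the shift by $\|\mathcal A\|=1+o(1)$ completes the proof. ∎

## 6. Conclusions

For fixed order, spectral norm one, and a constant shift $\alpha>m-1$, the worst-case iteration count of SS-HOPM is $\alpha\min\{\varepsilon^{-2},(m-1)^n/\varepsilon\}$ up to a factor $\Lambda^{o(1)}$. Neither the exponent 2 nor the base $m-1$ can be lowered in a guarantee that covers every starting vector. For $m\ge4$, a uniformly random start does not lower the exponent 2.

Several questions remain. What is the correct exponential base for a random start? Does Theorem 5.1 hold for $m=3$? How much can adaptive shifts improve (1.1)?

## References

[1] S. Banach, *Über homogene Polynome in $(L^2)$*, Studia Math., 7 (1938).

[2] C. Cartis, N. I. M. Gould, and Ph. L. Toint, *On the complexity of steepest descent, Newton's and regularized Newton's methods for nonconvex unconstrained optimization problems*, SIAM J. Optim., 20 (2010).

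[3] D. Cartwright and B. Sturmfels, *The number of eigenvalues of a tensor*, Linear Algebra Appl., 438 (2013).

[4] E. M. Chirka, *Complex Analytic Sets*, Kluwer, 1989.

[5] S. V. Chmutov, *Examples of projective surfaces with many singularities*, J. Algebraic Geom., 1 (1992).

[6] D. D'Acunto and K. Kurdyka, *Bounding the length of gradient trajectories*, Ann. Polon. Math., 127 (2021).

[7] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, *The complexity of computing KKT solutions of quadratic programs*, arXiv:2311.13738.

[8] M. Gürbüzbalaban and M. L. Overton, *On Nesterov's nonsmooth Chebyshev–Rosenbrock functions*, Nonlinear Anal., 75 (2012).

[9] L. Hörmander, *The Analysis of Linear Partial Differential Operators I*, Springer, 1983.

[10] F. Jarre, *On Nesterov's smooth Chebyshev–Rosenbrock function*, Optim. Methods Softw., 28 (2013).

[11] J. Kileel and J. M. Pereira, *Subspace power method for symmetric tensor decomposition*, arXiv:1912.04007.

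[12] E. Kofidis and P. A. Regalia, *On the best rank-1 approximation of higher-order supersymmetric tensors*, SIAM J. Matrix Anal. Appl., 23 (2002).

[13] T. G. Kolda and J. R. Mayo, *Shifted power method for computing tensor eigenpairs*, SIAM J. Matrix Anal. Appl., 32 (2011); arXiv:1007.1267.

[14] L.-H. Lim, *Singular values and eigenvalues of tensors: a variational approach*, Proc. IEEE CAMSAP, 2005.

[15] M. S. Paterson and L. J. Stockmeyer, *On the number of nonscalar multiplications necessary to evaluate polynomials*, SIAM J. Comput., 2 (1973).

[16] S. Pollock and R. Shroff, *Accelerating the computation of tensor Z-eigenvalues*, arXiv:2307.11908.

[17] L. Qi, *Eigenvalues of a real supersymmetric tensor*, J. Symbolic Comput., 40 (2005).

[18] Y. Wu and K. Zhou, *Lower bounds for the convergence of tensor power iteration on random overcomplete models*, arXiv:2211.03827.

[19] Y. Yomdin, *The geometry of critical and near-critical values of differentiable mappings*, Math. Ann., 264 (1983).
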